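# Non-Convex GLSE Precoders: An Exact Antenna-Selection Threshold and the Failure of Finite-Step Replica Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica method describes a Generalized Least-Square-Error (GLSE) precoder by a scalar precoder with a random input. We study this description without any replica assumption. The data are Gaussian, the channel is unitarily invariant with a bounded, non-degenerate spectrum and no lower outliers, and the penalty is lower semicontinuous and grows at least quadratically. For antenna selection with positive $\ell_0$ and ridge penalties, we determine the correct scalar precoder and the exact lower edge of the active amplitudes, both as functions of the fraction of active antennas. It follows that the predicted marginal distribution is wrong under replica symmetry and under every finite number of breaking steps. For an arbitrary non-convex support, we prove that no finite-step solution gives the joint distribution of the transmit symbols and their decoupled inputs. The results hold at every load. They do not determine the limiting distortion.

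## I. Introduction

Inexpensive massive MIMO transmitters restrict the signals they can send. They may have few RF chains, a finite alphabet or a constant envelope. The GLSE precoders of Bereyhi, Sedaghat, Müller and Fischer [1] treat all such restrictions through one penalized least-squares problem. In each of these three examples, that problem is non-convex.

### A. Decoupling via the Replica Method

The main result of [1], Propositions 1–3, reduces the precoder to a scalar problem with a parameter $\chi$. Under Replica Symmetry (RS) the scalar input is Gaussian. Each step of Replica Symmetry Breaking (RSB) adds a tilted Gaussian term. The derivation assumes replica continuity and the validity of the chosen ansatz.

For phase shift keying (PSK) at small loads, comparison with a union bound shows that RS fails and suggests that one breaking step is insufficient [1], [2]. This leaves two questions. Is some finite number of steps enough? If not, what is the correct scalar precoder?

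### B. Earlier Rigorous Results

Convex precoders have been analyzed on Gaussian channels [3], and convex regression has been analyzed for rotationally invariant matrices [4], [5]. Vilucchio et al. [6] prove the RS formula for Gaussian matrices and weakly convex problems, under a stability condition. Liu, Adhikari and Pandit [7] allow discontinuous scalar maps and rotationally invariant matrices. Their theorem describes message-passing iterates rather than global minimizers. A variational formula for orthogonally invariant Ising spin glasses is given in [8].

The closest theorem is due to Auffinger, Chen and Zeng [9]. They use the Parisi formula to show that Gaussian mixed $p$-spin Ising models have infinitely many breaking steps at zero temperature. In physics, the instability of replica solutions and the marginal stability of ground states are long-standing predictions [10]–[12].

### Contributions and Analytic Tools

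Under the assumptions of Section II, we prove the following.

1. If the scalar problem is non-convex, no finite-step solution describes the joint law of the transmit symbols and their decoupled inputs (Propositions 1 and 2). This covers PSK, constant-envelope transmission, and $\ell_0$ selection with or without a peak constraint.
2. For $\ell_0$ selection over $\mathbb C$, the scalar precoder of [1] is valid with a different, explicit equation for $\chi$, and its threshold is sharp. Every finite-step prediction of the marginal is therefore false (Proposition 3).
3. For finite constellations, the scalar precoder is valid with $\chi=0$ and with no larger value (Proposition 4).

The proof uses no free-energy formula. We resample the data along a sparse random set of channel columns. A hole in the law of the decoupled input would reveal this set, but there are too few near-optimal signals to carry so much information.

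Several ingredients are borrowed. The decoupled input is the cavity field of adaptive TAP theory [13]. Huang and Sellke [14] use the conflict between gapped optima and perturbed disorder to prove algorithmic lower bounds. Studying near-optimizers through an independent perturbation is familiar from work on Gaussian fields [15]. The linear recursion and the conditioning of Haar matrices come from [16], [17].

### Notations

We write $\langle v,w\rangle=v^{\mathsf H}w/N$ and $\|v\|_N^2=\langle v,v\rangle$. The vector $v_T$ equals $v$ on the index set $T$ and vanishes elsewhere. The empirical law of the entries of $v$ is $\nu_v$. The Prokhorov and quadratic Wasserstein distances are $d_P$ and $W_2$. Derivatives on $\mathbb C$ are taken in $\mathbb R^2$. The abbreviation "w.h.p." means with probability tending to one.

## II. Problem Formulation

Consider $K$ users and $N$ antennas with $K/N\to\alpha\in(0,\infty)$. We assume the following.

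(a) The channel has Gramian $J=H^{\mathsf H}H=UDU^{\mathsf H}$, where $U$ is Haar unitary and independent of the diagonal matrix $D$.

(b) Almost surely, $\limsup\|D\|$ is bounded by a constant, and the spectral law converges to a deterministic law $\mathrm F_J$ that is not a point mass. The smallest eigenvalue converges almost surely to $\lambda_-=\min\operatorname{supp}\mathrm F_J$.

(c) The data $s\sim\mathcal{CN}(0,I_K)$ are independent of $H$, and $\rho>0$.

(d) The support $\mathbb X\subseteq\mathbb C$ is closed and non-empty. The penalty $u:\mathbb X\to\mathbb R$ is lower semicontinuous, with $u(v)\ge c|v|^2-C$ for some $c>0$.

Independent Rayleigh fading satisfies (a) and (b) at every load. The growth condition in (d) is automatic for compact supports.

**Definition 1 (GLSE output).** A GLSE output $x$ is any minimizer over $\mathbb X^N$ of
$$
\mathcal E(v)=\frac1N\Big[\|Hv-\sqrt\rho\,s\|^2+\sum_{n=1}^N u(v_n)\Big].
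$$
We put $h=\sqrt\rho H^{\mathsf H}s$, $y(v)=h-Jv$ and $y=y(x)$.

### A. Stieltjes and R-Transforms

For $\zeta>-\lambda_-$, let $G_k(\zeta)=\int(\ell+\zeta)^{-k}\,d\mathrm F_J(\ell)$. The map $\zeta\mapsto\chi=G_1(\zeta)$ is a decreasing bijection onto an interval $(0,\chi_{\max})$. If $\alpha<1$, then $\chi_{\max}=\infty$. The R-transform is given by
$$
r(\chi):=\mathrm R_J(-\chi)=1/\chi-\zeta,\qquad r(0)=\int\ell\,d\mathrm F_J(\ell).
$$
The function $r$ is positive and strictly decreasing, and $\chi r(\chi)=\int\ell(\ell+\zeta)^{-1}d\mathrm F_J$ is increasing.

### B. The Decoupled Precoder

Fix $\chi\in[0,\chi_{\max})$ and let $\xi=1/r(\chi)$. The decoupled precoder of [1] is
$$
\mathsf g(z)\in\arg\min_{v\in\mathbb X}\ |v-z|^2+\xi u(v).\tag{1}
$$
Let $u_\xi(v)=|v|^2+\xi u(v)$ on $\mathbb X$, and $u_\xi=+\infty$ elsewhere. We call (1) *non-convex* if $u_\xi$ is not convex. This holds for every $\xi$ when $\mathbb X$ is non-convex. It also holds for an $\ell_0$ penalty, with or without a ridge term, on a disc centered at zero or on $\mathbb C$.

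The function
$$
\Psi(z)=\max_v\big[\operatorname{Re}(z^*v)-u_\xi(v)/2\big]
$$
is convex, and $\mathsf g=\nabla\Psi$ almost everywhere. By Alexandrov's theorem, $\partial\Psi$ has a symmetric pointwise Jacobian $\Sigma(z)\succeq0$ almost everywhere [20]. This Jacobian does not record the jumps of $\mathsf g$.

The *decoupled input* of the finite system is
$$
z=x+\xi y.\tag{2}
$$
If $u$ is differentiable on $\mathbb C$, stationarity shows that $z_n$ is the only input for which (1) can return $x_n$.

**Definition 2 (Excluded description).** Let $S$ have a positive density on $\mathbb C$ and a finite second moment. The pair $(\chi,S)$ is *excluded* if there is $\varepsilon_0>0$ such that, w.h.p., every GLSE output satisfies
$$
W_2\Big(\frac1N\sum_n\delta_{(z_n,x_n)},\ \operatorname{Law}\big(S,\mathsf g(S)\big)\Big)\ge\varepsilon_0 .
$$

### C. Finite-Step Solutions

We need only the last step of the RSB recursion.

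**Definition 3 (Finite-step solution).** A pair $(\chi,S)$ with $\chi\in[0,\chi_{\max})$ is a *finite-step solution* if $S=S_0+S_1$, both terms are square integrable, and the following hold for some $\rho_1>0$ and $\mu\in\mathbb R$. Given $S_0$, the density of $S$ is proportional to
$$
\exp\{-|z-S_0|^2/\rho_1+2\mu\Psi(z)/\xi\},\tag{3}
$$
and
$$
\chi+\mu\,\mathbb E|\mathsf g(S)|^2=\frac{\xi}{\rho_1}\,\mathbb E\operatorname{Re}\{\mathsf g(S)^*S_1\}.\tag{4}
$$

The RS solution has $S_0=0$ and $\mu=0$. The one-step solution has $S_0=s^{\rm rs}$. With more steps, $S_0$ collects all terms but the last, and we place no restriction on its law.

Equation (4) is the one derived in [1, Section V-C]. The version printed in Proposition 2 of [1] omits the factor $\mu$ in front of $\mathsf p$.

## III. Asymptotics of Non-Convex GLSE Precoders

### A. A Necessary Condition for Decoupling

**Proposition 1.** Assume (a)–(d). Let $\chi\in(0,\chi_{\max})$ be such that (1) is non-convex, and let $S$ be as in Definition 2. Then $(\chi,S)$ is excluded if
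$$
\tfrac12\,\mathbb E\operatorname{tr}\Sigma(S)<\chi r(\chi).\tag{5}
$$
It is also excluded if the two sides of (5) are equal and
$$
\Lambda:=\frac{-r'(\chi)}{2r(\chi)^2}\,\mathbb E\|\Sigma(S)\|_F^2\in(1,\infty].\tag{6}
$$

*Proof:* See Section V-D.

### B. Failure of Every Finite Number of Steps

**Proposition 2.** Under (a)–(d), every finite-step solution for which (1) is non-convex is excluded.

*Proof:* See Section V-D.

### C. Discussion

Proposition 2 applies to every fixed point, so it does not depend on a rule for choosing among them. Equation (4) counts the jumps of $\mathsf g$ as part of $\chi r(\chi)$, which gives (5). For a constant envelope there is no jump curve, but $\Lambda=\infty$.

Definition 2 concerns a joint law, whereas [1] states only the marginal and the distortion. For symmetric constellations the marginal can be correct by symmetry alone, so a finer statistic is needed. For antenna selection, the next section refutes the marginal itself.

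## IV. Applications

### A. Optimal Antenna Selection

Let $\mathbb X=\mathbb C$ and $u(v)=\lambda|v|^2+\lambda_0\mathbf 1\{v\ne0\}$, with $\lambda,\lambda_0>0$. For $\eta\in[0,1]$, define $\chi_\eta$ and $\tau(\eta)$ by
$$
\chi_\eta\,[\lambda+r(\chi_\eta)]=\eta,\qquad \tau(\eta)^2=\frac{\lambda_0}{\lambda+r(\chi_\eta)}.\tag{7}
$$
The root exists and is unique, because the left side increases from $0$ and equals $1$ at $\zeta=\lambda$. The function $\tau$ is continuous and strictly increasing.

**Proposition 3.** Assume (a)–(c). Let $\eta_N=\|x\|_0/N$, and define $z$ by (2) with $\xi=1/r(\chi_{\eta_N})$. Fix $\iota>0$.

1. W.h.p., all but $o(N)$ antennas satisfy one of the relations
$$
x_n=\frac{z_n}{1+\xi\lambda}\ \text{ and }\ |x_n|\ge\tau(\eta_N)-\iota,
\qquad
x_n=0\ \text{ and }\ \frac{|z_n|}{1+\xi\lambda}\le\tau(\eta_N)+\iota .
$$
2. There is $c>0$ such that, w.h.p., at least $cN$ active antennas satisfy $\big||x_n|-\tau(\eta_N)\big|\le\iota$.
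3. For no finite-step solution does $\mathbb E\nu_x$ converge weakly to the law of $\mathsf g(S)$, even along a subsequence.

*Proof:* See Section V-E.

Part 1 is the hard-thresholding precoder of [1], with (7) in place of the replica equation for $\chi$. Part 2 shows that $\tau(\eta_N)$ is the exact edge. For Rayleigh fading, $r(\chi)=\alpha/(1+\chi)$, and so
$$
\tau(\eta)^2=\frac{2\lambda_0}{\alpha+\lambda-\eta+\sqrt{(\alpha+\lambda-\eta)^2+4\lambda\eta}} .
$$

### B. Discrete Constellations

For finite $\mathbb X$, let $\gamma_n\ge0$ be the least increase of $N\mathcal E$ caused by changing only $x_n$:
$$
\gamma_n=\min_{v\in\mathbb X\setminus\{x_n\}}\Big[J_{nn}|v-x_n|^2-2\operatorname{Re}\{y_n^*(v-x_n)\}+u(v)-u(x_n)\Big].
$$
Since $J_{nn}\to r(0)$ uniformly in $n$, the inequalities $\gamma_n\ge0$ say that (1) holds asymptotically with $\chi=0$. Validity with some $\chi>0$ would require
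$$
\gamma_n\ge[r(0)-r(\chi)]\min_{v\ne v'}|v-v'|^2-o(1)
$$
for all but $o(N)$ antennas. This never happens.

**Proposition 4.** Assume (a)–(c), let $2\le|\mathbb X|<\infty$, and let $u$ be arbitrary. For every $\iota>0$ there is $c>0$ such that, w.h.p., at least $cN$ antennas have $\gamma_n\le\iota$.

*Proof:* See Section V-E.

## V. Large-System Analysis

The minimizers depend only on $(J,h)$, and $h\sim\mathcal{CN}(0,\rho J)$ given $J$. We may therefore condition on $D$ and take $H=D^{1/2}U^{\mathsf H}$ and $s\sim\mathcal{CN}(0,I_N)$. We may also assume $u\ge0$. Comparison with a constant vector gives $L$ such that $\|x\|_N\le L$ whenever $\|s\|_N\le2$.

We use concentration on the unitary group [19]. If $f$ is $\ell$-Lipschitz in Frobenius norm, then
$$
\Pr\{|f(U)-\mathbb Ef(U)|>\epsilon\}\le2e^{-cN\epsilon^2/\ell^2}.\tag{8}
$$
Together with Gaussian concentration in $s$, this shows that $V(H,s)=\min\mathcal E$ differs from a deterministic sequence by $o(1)$ in probability. With a net of sparse vectors it also gives, for each small $\varepsilon>0$, w.h.p.
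$$
\max_{|A|\le\varepsilon N}\|J_{AA}-r(0)I\|\le C\sqrt{\varepsilon\log(1/\varepsilon)}.\tag{9}
$$

### A. Linear Response

In Sections V-A to V-C, fix $t\in[0,\chi_{\max})$ and put
$$
\xi=1/r(t),\qquad\delta=t\,r(t),\qquad M=(I-\xi J)\big(I+t(J-r(t)I)\big)^{-1}.
$$
Multiplying out shows that, for all vectors $w$ and $\Delta$,
$$
w=\Delta-\xi J\Delta\quad\Longleftrightarrow\quad w=M(\Delta-\delta w).\tag{10}
$$
We have $\operatorname{tr}M/N\to0$, and we write $\theta=\lim\operatorname{tr}M^2/N$. For $t=G_1(\zeta)>0$,
$$
M=\delta^{-1}\big[t^{-1}(J+\zeta)^{-1}-I\big],\qquad \theta=\delta^{-2}\big[G_2(\zeta)/t^2-1\big].\tag{11}
$$

Below, real-linear maps of $\mathbb C^N$ are treated as real $2N\times2N$ matrices.

**Lemma 1.** Let $M_i$ be uniformly bounded real functions of $J$, and let $F_i$ be uniformly bounded deterministic symmetric real-linear maps. Suppose that all have trace $o(N)$. For deterministic $v,v'$ bounded in $\|\cdot\|_N$,
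$$
\langle v',M_kF_{k-1}\cdots F_1M_1v\rangle\to0\quad\text{in probability}.
$$
In particular, $J$ is asymptotically free of any bounded deterministic symmetric real-linear map with a limiting spectrum.

The next lemma is uniform over permutations, so it can be applied to matrices that depend on the minimizer.

**Lemma 2.** Let $F$ range over the block permutations of a bounded deterministic block-diagonal matrix with symmetric $2\times2$ blocks. Suppose that its limiting spectrum has mean zero and second moment $\theta_F$, with $\theta\theta_F<1$.

There is $C_*$, and for every $\iota>0$ there are $\sigma>0$ and $C_\iota$, such that the following holds w.h.p. Each $F$ has a real subspace $\mathcal V$, of dimension $o(N)$ uniformly in $F$, for which
$$
w=M(Fw+f+e),\qquad f=f_T,\qquad|T|\le\sigma N
$$
imply
$$
\|w\|_N\le C_*(\|f\|_N+\|e\|_N)+C_\iota\omega,\qquad
\|w_T\|_N\le\iota\|f\|_N+C_*\|e\|_N+C_\iota\omega.\tag{12}
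$$
Here $\omega$ is the sum of the $\|\cdot\|_N$-norms of the projections of $w,f,e$ on $\mathcal V$. Apart from $\iota$, the constants depend only on the limiting spectra and the norm bounds.

Both lemmas are proved in the Appendix.

### B. Counting Near-Optimal Signals

**Lemma 3.** Fix $c_1,C_1>0$. There is $C$ such that, for all small $\varepsilon,d>0$, w.h.p. the set
$$
\mathcal N(H,s)=\{v\in\mathbb X^N:\ \|v\|_N\le L,\ \|y(v)\|_N\ge c_1,\ \mathcal E(v)\le V(H,s)+C_1\varepsilon\}
$$
can be partitioned into at most $\exp(C\varepsilon N/d^2)$ cells of $\|\cdot\|_N$-diameter at most $d$.

*Proof:* Let $W$ be an independent GUE matrix with entry variance $1/N$, and let $g$ be an independent standard complex Gaussian vector. The pair
$$
\big(He^{i\sqrt\varepsilon W},\ \sqrt{1-\varepsilon}\,s+\sqrt\varepsilon\,g\big)
$$
has the law of $(H,s)$. W.h.p. its objective equals $\mathcal E(v)-2\sqrt\varepsilon Z(v)+O(\varepsilon)$, uniformly on $\|v\|_N\le L$, where
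$$
Z(v)=\operatorname{Re}\langle y(v),iWv\rangle+\sqrt\rho\operatorname{Re}\langle Hv-\sqrt\rho s,g\rangle .
$$
The two minima differ by $o(1)$, so $\sup_{\mathcal N}Z\le C\sqrt\varepsilon$ w.h.p. Given $(H,s)$, the process $Z$ is centered Gaussian with variances $O(1/N)$. By Gaussian concentration, the conditional mean of its supremum is also $O(\sqrt\varepsilon)$ w.h.p.

Put $\Omega(v)=[y(v)v^{\mathsf H}-v\,y(v)^{\mathsf H}]/N$. The conditional variance of $Z(v)-Z(v')$ is at least
$$
\frac cN\big[\|\Omega(v)-\Omega(v')\|_F^2+\|H(v-v')\|_N^2\big].
$$
Sudakov's inequality gives a partition into $\exp(C\varepsilon N/d^2)$ cells on which the bracket is at most $d^2$. Refine it, at the cost of a factor independent of $N$, so that $\langle y(v),v\rangle$ varies by at most $d$ on each cell.

Let $v,v'$ share a cell, and put $\Delta=v'-v$. Then $\|y(v')-y(v)\|_N\le Cd$, and hence $|\langle y(v),\Delta\rangle|\le Cd$. Moreover,
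$$
2\|y(v)\|_N^2\|\Delta\|_N^2-2\operatorname{Re}\big(\langle y(v),\Delta\rangle^2\big)
=\frac{\|y(v)\Delta^{\mathsf H}-\Delta y(v)^{\mathsf H}\|_F^2}{N^2}\le Cd^2 .
$$
Thus $\|\Delta\|_N\le Cd$. Rescaling $d$ proves the lemma. ∎

### C. A Stable Input Law Has No Holes

**Proposition 5.** Let $\nu$ be a law on $\mathbb C$. Let $P:\mathbb C\to\mathbb C$ be Lipschitz and $\nu$-almost everywhere differentiable, with symmetric Jacobian. Suppose that

(i) $\int\operatorname{tr}(\nabla P-\delta I)\,d\nu=0$ and $\kappa:=\frac\theta2\int\|\nabla P-\delta I\|_F^2\,d\nu<1$;

(ii) $\nu\{z:P(z)\ne z\}>0$;

(iii) $\operatorname{supp}\nu\ne\mathbb C$.

Then there is $\varepsilon_0>0$ such that, w.h.p., no GLSE output satisfies
$$
d_P(\nu_z,\nu)<\varepsilon_0\quad\text{and}\quad\|x-P(z)\|_N<\varepsilon_0,\qquad\text{where }z=x+\xi y.\tag{13}
$$

*Proof:* We choose constants in the order $\iota,\sigma,\varrho,d,\varepsilon,\varepsilon_0$, each sufficiently small in terms of its predecessors. The constants $c,c_0,C$ depend on none of them.

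Suppose that, along a subsequence, an output satisfying (13) exists with probability at least $p_0>0$. Select such an output $x$ measurably. None of our constants will depend on $p_0$.

*Step 1: Sparse resampling.* Let $A$ be a uniform subset of size $\lfloor\varepsilon N\rfloor$ and let $s^\circ$ be a copy of $s$, both independent of everything else. Let $\Pi$ project onto the columns of $H$ indexed by $A$, and set
$$
s'=s+\Pi(s^\circ-s).
$$
Given $(H,A)$, the vector $s'$ is standard Gaussian. Hence **$A$ is independent of $(H,s')$**. By (9), w.h.p.
$$
\sqrt\rho\,s'=\sqrt\rho\,s+Ha,\qquad a=a_A=J_{AA}^{-1}(h^\circ-h)_A,\tag{14}
$$
where $h^\circ=\sqrt\rho H^{\mathsf H}s^\circ$.

Let $\varphi(z)=\min\{1,\operatorname{dist}(z,\operatorname{supp}\nu)\}$. Call an outcome *good* if (13) and (14) hold and
$$
\|a\|_N^2\le C\varepsilon,\qquad x\in\mathcal N(H,s'),\qquad\sum_{n\in A}\varphi(z_n+a_n)\ge3c_0\varepsilon N.\tag{15}
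$$
We claim that good outcomes have probability at least $p_0/2$ for large $N$.

Given $(H,s)$, Markov's inequality bounds $\|h_A\|_N^2+\|y_A\|_N^2+\|z_A\|_N^2$ by $C\varepsilon$ with probability at least $3/4$. Work on this event. By (9), w.h.p. $a$ is within $o_\varepsilon(1)\sqrt\varepsilon$ of $(g-h)_A/r(0)$. Here the $g_n$ are independent $\mathcal{CN}(0,\rho r(0))$ variables, independent of $(H,s,A)$. This gives the first bound in (15).

At least half of the indices in $A$ have $|z_n|+|h_n|\le C$. For these indices, (iii) bounds the conditional mean of $\varphi(z_n+(g_n-h_n)/r(0))$ away from zero. The law of large numbers gives the third bound.

Replacing $s$ by $s'$ changes the objective at $x$ by $\|Ha\|_N^2+2\operatorname{Re}\langle a,y\rangle=O(\varepsilon)$, and changes the minimum by $o(1)$. It changes $y$ by $O(\sqrt\varepsilon)$, while (ii) and (13) give $\|y\|_N\ge c$. Thus $x\in\mathcal N(H,s')$ for suitable $c_1,C_1$, which proves the claim.

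*Step 2: Labels.* Take $\sigma$ from Lemma 2, applied to the spectral law of $\nabla P-\delta I$ under $\nu$. By the theorems of Egorov and Lusin, there are a compact set $\mathcal C$ with $\nu(\mathcal C)>1-\sigma/20$ and a radius $\varrho$ with the following property. For each $\hat z\in\mathcal C$, the map $z\mapsto P(z)-\nabla P(\hat z)z$ is $\iota$-Lipschitz on $\mathcal C\cap\{|z-\hat z|\le\varrho\}$.

Fix a typical realization of an i.i.d. sequence with law $\nu$. Given $(H,s')$, partition $\mathcal N(H,s')$ by Lemma 3. The vectors $z$ of two good outcomes in one cell differ by at most $C(d+\sqrt\varepsilon)$.

Match one such vector to the first $N$ sample points using (13). This assigns to the cell a permutation $\hat z$ of those points such that every good outcome in the cell satisfies
$$
\#\{n:|z_n-\hat z_n|>\varrho/2\}\le\sigma N/20 .
$$
Let $B=\operatorname{diag}(\nabla P(\hat z_n))$ and $F=B-\delta I$. Let $\mathcal V$ be the subspace given by Lemma 2.

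By Kirszbraun's theorem, we can write
$$
P(z)-\nabla P(\hat z_n)z=e_n^1(z)+e_n^2(z),
$$
where $e_n^1$ is $\iota$-Lipschitz on $\mathbb C$ and $e_n^2$ is $C$-Lipschitz. If $\hat z_n\in\mathcal C$, we arrange that $e_n^2$ vanishes on $\mathcal C\cap\{|z-\hat z_n|\le\varrho\}$. Otherwise we take $e_n^1=0$.

Move each $z_n$ within distance $\varepsilon_0$ of $\mathcal C$ to a nearest point of $\mathcal C$, and call the resulting vector $\bar z$. Put $q=e^2(\bar z)$. Then $q$ has at most $\sigma N/4$ non-zero entries, and
$$
\|x-Bz-e^1(z)-q\|_N\le C\varepsilon_0.\tag{16}
$$

The *label* of a good outcome records its cell. It also records, to accuracy $\varepsilon_0$, the projections on $\mathcal V$ of
$$
z+a,\qquad q-(B-I)a,\qquad e^1(z).\tag{17}
$$
Within a cell, these vectors range over sets of bounded diameter. Since $\dim\mathcal V=o(N)$, the projections contribute $e^{o(N)}$ possibilities. Give all other outcomes one additional label. W.h.p. there are at most $\mathcal L=\exp(C\varepsilon N/d^2)$ labels.

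*Step 3: A second outcome.* Given $(H,s')$ and the label, draw a conditionally independent second outcome, marked by tildes. It is good whenever the first one is.

Labels of conditional probability less than $\mathcal L^{-2}$ have total probability at most $\mathcal L^{-1}$. For every other label, the independence in Step 1 shows that the conditional law of $\tilde A$ is at most $\mathcal L^2$ times the uniform law. Therefore
$$
\Pr\{|A\cap\tilde A|\ge c_0\varepsilon N\}\le o(1)+\mathcal L^2\,(\mathrm e\,\varepsilon/c_0)^{c_0\varepsilon N}.
$$
This tends to zero once $c_0\log(c_0/(\mathrm e\varepsilon))>2C/d^2$. Hence there are two good outcomes with the same $(H,s')$, the same label, and $|A\cap\tilde A|<c_0\varepsilon N$.

*Step 4: Comparison.* Put $\hat a=a-\tilde a$ and $w=\tilde z-z-\hat a$. By (14), $\tilde h-h=J\hat a$, so
$$
w=(I-\xi J)(\tilde x-x-\hat a).
$$
Equations (10) and (16) give $w=M(Fw+f+e)$, where
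$$
f=(B-I)\hat a+\tilde q-q,\qquad\|e-e^1(\tilde z)+e^1(z)\|_N\le C\varepsilon_0 .
$$
Let $T$ be the union of $A$, $\tilde A$ and the supports of $q$ and $\tilde q$. Then $|T|\le\sigma N$, $f=f_T$, and
$$
\|f\|_N\le C(\sqrt\varepsilon+\|w_T\|_N),\qquad\|e\|_N\le\iota\|w\|_N+C\iota\sqrt\varepsilon .
$$

The labels agree, so (17) gives $\omega\le C\varepsilon_0$ in (12). For small $\iota$, the first inequality in (12) yields $\|w\|_N\le C(\sqrt\varepsilon+\|w_T\|_N)$. The second then yields $\|w_T\|_N\le C\iota(\sqrt\varepsilon+\|w_T\|_N)$. Consequently,
$$
\|w_T\|_N\le C\iota\sqrt\varepsilon .
$$

For $n\in A\setminus\tilde A$ we have $\tilde z_n=z_n+a_n+w_n$. Since $\varphi$ is $1$-Lipschitz and bounded by one,
$$
\frac1N\sum_n\varphi(\tilde z_n)\ge(3c_0-c_0-C\iota)\varepsilon\ge c_0\varepsilon .
$$
But (13) bounds the left side by $2\varepsilon_0$. This is a contradiction when $\varepsilon_0<c_0\varepsilon/2$. ∎

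### D. Proofs of Propositions 1 and 2

In this subsection, $\xi=1/r(\chi)$ again.

If (1) is non-convex, there are $z_0$ and $v_0\in\partial\Psi(z_0)$ such that $v_0$ does not minimize (1) at $z_0$. Otherwise, $u_\xi$ would equal its closed convex envelope on the range of $\partial\Psi$. That range contains the relative interior of the envelope's domain. Lower semicontinuity along segments would extend the equality to the whole domain, making $u_\xi$ convex.

A minimizer at $z_0$ exists, so $\partial\Psi(z_0)$ contains at least two points.

*Proof of Proposition 1:* For $0\le t<\chi$, put $\vartheta=r(\chi)/r(t)\in(0,1)$. By Minty's theorem [20], the map $(z,v)\mapsto\vartheta z+(1-\vartheta)v$ is a bi-Lipschitz bijection from the graph of $\partial\Psi$ onto $\mathbb C$. Define
$$
P\big(\vartheta z+(1-\vartheta)v\big)=v,\qquad\nu=\operatorname{Law}\big(\vartheta S+(1-\vartheta)\mathsf g(S)\big).
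$$
Then $P$ is Lipschitz, and $\nabla P=\Sigma(\vartheta I+(1-\vartheta)\Sigma)^{-1}$ holds $\nu$-almost everywhere.

The pairs $(z,v)$ for which $v$ minimizes (1) form a closed subset of the graph that omits $(z_0,v_0)$. This proves (iii). Condition (ii) holds because $\mathsf g$ is not almost everywhere the identity.

Also, $x+y/r(t)=\vartheta z+(1-\vartheta)x$. Thus a sufficiently small $W_2$ distance in Definition 2 implies (13) with parameter $t$. It remains to choose $t$ so that (i) holds.

If $\Sigma(S)=0$ almost surely, take $t=0$. Otherwise, for $\beta>r(\chi)$ define
$$
m_k(\beta)=\tfrac12\,\mathbb E\operatorname{tr}\Big[\Sigma(S)\big(r(\chi)I+(\beta-r(\chi))\Sigma(S)\big)^{-1}\Big]^k .
$$
These functions are finite and positive, and $m_k'=-km_{k+1}$. As $t\uparrow\chi$, monotone convergence gives
$$
m_1(r(t))\to\frac{\mathbb E\operatorname{tr}\Sigma(S)}{2r(\chi)},\qquad\frac{d}{dt}m_1(r(t))\to\Lambda .
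$$
Under either hypothesis, $m_1(r(t))<t$ for $t$ slightly below $\chi$.

Cauchy–Schwarz gives $m_2\ge m_1^2$ and $m_2^2\le m_1m_3$. Hence $1/m_1(\beta)-\beta$ is non-decreasing and concave. The same argument applies to $\beta(\zeta)=1/G_1(\zeta)-\zeta$. Therefore
$$
\psi(\zeta)=\frac1{m_1(\beta(\zeta))}-\beta(\zeta)-\zeta=\frac1{m_1(r(t))}-\frac1t,\qquad t=G_1(\zeta)<\chi,
$$
is concave. It is positive somewhere and tends to $-\infty$ as $\zeta\to\infty$. So it has a zero at which $\psi'<0$.

At this zero $m_1=t$, which is the trace condition in (i). By (11),
$$
\kappa=(G_2/t^2-1)(m_2/t^2-1)=1+\psi'<1 .
$$
Proposition 5 now applies. ∎

*Proof of Proposition 2:* By (3), the density $p$ of $S$ is positive and lower semicontinuous. It is therefore bounded away from zero on compact sets.

Integrate by parts under the conditional density (3), and average over $S_0$. Cutoffs can be removed because $\mathsf g$ has linear growth. With $\Delta\Psi$ denoting the distributional Laplacian, (4) gives
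$$
\frac12\int p\,d(\Delta\Psi)
=\frac{\mathbb E\operatorname{Re}\{\mathsf g(S)^*S_1\}}{\rho_1}-\frac\mu\xi\,\mathbb E|\mathsf g(S)|^2=\chi r(\chi).\tag{18}
$$
The distributional Hessian of $\Psi$ is a positive semidefinite measure whose absolutely continuous part is $\Sigma$. If it has a singular part, (18) gives (5).

Otherwise $\mathsf g\in W^{1,1}_{\rm loc}$, and the two sides of (5) are equal. Take distinct $v,v'\in\partial\Psi(z_0)$. Apply monotonicity of $\partial\Psi$ in directions close to $\pm(v-v')$. This shows that the essential oscillation of $\mathsf g$ on each circle about $z_0$ is at least $|v-v'|$. For almost every radius $\varrho$, Cauchy–Schwarz gives
$$
\int_{|z-z_0|=\varrho}\|\Sigma\|_F^2\ge\frac{|v-v'|^2}{2\pi\varrho}.
$$
Integrating over $\varrho$ yields $\Lambda=\infty$.

In both cases (18) shows that $\chi>0$, and Proposition 1 applies. ∎

### E. Proofs of Propositions 3 and 4

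*Proof of Proposition 3, part 1:* For a set $T$ of size $\eta N$, use Section V-A with $t=\chi_\eta$, and put
$$
F=\frac{\operatorname{diag}(\mathbf 1_T)}{1+\xi\lambda}-\delta I,\qquad\kappa=\frac{\theta\,\eta(1-\eta)}{(1+\xi\lambda)^2}.
$$
By (7), $\operatorname{tr}F=0$. For $0<\eta<1$ we have $\zeta t=1-\eta+\lambda t$ and $\zeta G_2\le t$. Hence
$$
\kappa=(G_2/t^2-1)\frac{1-\eta}{\eta}<1.\tag{19}
$$
Since $\kappa$ is continuous in $\eta$ and vanishes at both endpoints, this bound is uniform.

Let $Y=\sum_{j<k}(MF)^jM$. For fixed $j$ and $k$, Lemma 1 gives
$$
\frac1N\sum_n|Y_{nn}|^2=o(1),\qquad\frac1N\|(MF)^jM\|_F^2=\theta\kappa^j+o(1).
$$
The square roots of these quantities are $O(N^{-1/2})$-Lipschitz in $U$. By (8), the estimates hold w.h.p. for all $2^N$ sets $T$ at once. We may thus take $T$ to be the support of $x$.

Let $\mathbf e_n$ be a coordinate vector, $w=Y\mathbf e_n$ and $\Delta=(F+\delta I)w+\mathbf e_n$. Then
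$$
w=M(\Delta-\delta w)-(MF)^kM\mathbf e_n .
$$
Fix $\epsilon>0$. For all but $\epsilon N$ indices, we have $w_n=o(1)$ and $\|w\|\le C/\sqrt\epsilon$, and the last term has norm at most $C\kappa^{k/2}/\sqrt\epsilon$.

The vector $\Delta$ is supported on $T\cup\{n\}$, and $(1+\xi\lambda)\Delta-w$ vanishes on $T\setminus\{n\}$. By (10),
$$
\xi\Delta^{\mathsf H}(J+\lambda I)\Delta=1+\xi\lambda+O(\kappa^{k/2}/\epsilon)+o(1).
$$
Choose $k$ large and normalize $\Delta_n=1$. Then $\Delta^{\mathsf H}(J+\lambda I)\Delta\le\lambda+r(t)+\epsilon$.

Stationarity gives $y=\lambda x$ on $T$. Comparing $x$ with $x+v\Delta$ therefore shows that, for every $v\in\mathbb C$,
$$
0\le(\lambda+r(t)+\epsilon)|v|^2-2\operatorname{Re}\{v^*(y_n-\lambda x_n)\}+\lambda_0\big(\mathbf 1\{x_n+v\ne0\}-\mathbf 1\{x_n\ne0\}\big).
$$
For active $n$, take $v=-x_n$. For inactive $n$, minimize over $v$. The respective conclusions are
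$$
|x_n|^2\ge\frac{\lambda_0}{\lambda+r(t)+\epsilon},\qquad|y_n|^2\le\lambda_0(\lambda+r(t)+\epsilon).
$$
Since $\epsilon$ is arbitrary, part 1 follows.

*Part 2:* Changing one entry shows that $|y_n|^2\le\lambda_0(J_{nn}+\lambda)$ at every inactive antenna. Also $\|x\|_N\le\|h_T\|_N/\lambda$, and $\nu_h$ converges in $W_2$ to a non-degenerate Gaussian law. If $\eta_N$ were very small, $y$ would be close to $h$ and would violate the first bound. Thus $\eta_N\ge\eta_0$ w.h.p., for some $\eta_0>0$.

Consider pairs $(\eta,\nu)$ with $\eta\in[\eta_0,1]$, where $\nu$ has second moment at most a fixed large constant. With $\xi=1/r(\chi_\eta)$, require $\nu$ to give masses $1-\eta$ and $\eta$, respectively, to
$$
\{|z|\le(1+\xi\lambda)\tau(\eta)\}\quad\text{and}\quad\{|z|\ge(1+\xi\lambda)(\tau(\eta)+\iota)\}.
$$
These pairs form a compact set. Choose a Lipschitz map $P$ that vanishes near the first region and equals $z/(1+\xi\lambda)$ near the second. By (7) and (19), Proposition 5 applies to each pair.

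Suppose that fewer than $cN$ active amplitudes lie in the stated window. By part 1, $(\eta_N,\nu_z)$ is within $o_c(1)+o(1)$ of this compact set. The same bound holds for $\|x-P(z)\|_N$, because the discrepancy at each exceptional antenna is bounded. A finite cover by the neighborhoods from Proposition 5 excludes this event w.h.p. when $c$ is small.

*Part 3:* Let a finite-step solution have active fraction $\eta'$, which lies in $(0,1)$. Its scalar precoder jumps across a circle, so (18) gives $\chi(\lambda+r(\chi))>\eta'$. Its non-zero amplitudes are therefore at least
$$
\tau'=\sqrt{\lambda_0/(\lambda+r(\chi))}>\tau(\eta').
$$
Choose $\eta''\in(\eta',1)$ and $\iota<\tau(0)/2$ such that $\tau(\eta'')+2\iota<\tau'$.

Suppose that $\mathbb E\nu_x$ converges to the predicted law along a subsequence. Its mass on $\{\tau(0)/2\le|v|\le\tau'-\iota\}$ then tends to zero. Part 2 forces $\eta_N>\eta''$ w.h.p. By part 1, the limit gives mass at least $\eta''$ to $\{|v|\ge\tau(0)/2\}$. The predicted mass is $\eta'$, a contradiction. ∎

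*Proof of Proposition 4:* We first show that, for some $c_1>0$, w.h.p. every $v\in\mathbb X^N$ has at least $c_1N$ entries with $|y_n(v)|\ge c_1$.

For some $c_2>0$, the matrix $J$ has at least $c_2N$ eigenvalues above $c_2$. Fix $v$ and an exceptional set of fewer than $c_1N$ coordinates, where $c_1<c_2/2$. There is a subspace of dimension at least $c_2N/2$, orthogonal to these coordinates, on which $h$ has covariance at least $\rho c_2I$. So the probability that all remaining entries of $y(v)$ are smaller than $c_1$ is at most $(Cc_1)^{c_2N}$. For small $c_1$, a union bound over at most $(2|\mathbb X|)^N$ choices proves the claim.

Now take $t=0$. For $v\in\mathbb X$, let $\mathcal C_v$ be the set of inputs at which $v$ beats every other symbol in (1) by at least $\xi\iota/2$. These closed sets lie at positive mutual distances and do not cover $\mathbb C$. Choose a bounded Lipschitz map $P$ that equals $v$ near $\mathcal C_v$.

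Consider the laws on $\bigcup_v\mathcal C_v$ that obey a fixed second-moment bound and satisfy $\nu\{|z-P(z)|\ge\xi c_1\}\ge c_1/2$. They form a compact set. Each satisfies the hypotheses of Proposition 5, with $\nabla P=0$ and $\delta=0$.

By (9), w.h.p. $\gamma_n>\iota$ implies $z_n\in\mathcal C_{x_n}$. If fewer than $cN$ indices have $\gamma_n\le\iota$, then $\nu_z$ is within $o_c(1)$ of this compact set and $\|x-P(z)\|_N=o_c(1)$. A finite cover excludes this event w.h.p. for small $c$. ∎

## VI. Conclusion

Under (a)–(d), no finite-step replica solution with a non-convex scalar problem gives the joint law of the GLSE output and its decoupled input. For $\ell_0$ selection over $\mathbb C$ with a positive ridge term, the error is visible in the transmit marginal, and (7) gives the exact threshold in terms of the active fraction. For finite constellations, the correct scalar precoder has $\chi=0$.

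The method does not give the full law of the decoupled input. It also does not measure the error of the finite-step distortion formulas, which may still be good numerical approximations.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Evaluate the product from right to left, revealing only the required products with $U$ and $U^{\mathsf H}$. Given these products, $U$ is Haar between the orthogonal complements of the revealed subspaces. If an intermediate norm tends to zero, the claim is immediate, so assume that none does.

Suppose that the current vector $f$ is asymptotically orthogonal to the revealed subspace. Then $U^{\mathsf H}f$ equals $\|f\|_N$ times a fresh Gaussian vector, up to $o(1)$. Multiply this vector by the eigenvalues of $M_i$. Since $\operatorname{tr}M_i=o(N)$, the result is asymptotically orthogonal to that Gaussian vector and to all earlier ones. Hence $M_if$ is, up to $o(1)$, a bounded multiple of another fresh Gaussian vector $g$.

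Next, $\langle g,F_ig\rangle\to0$. The real part vanishes by the trace assumption. The imaginary part vanishes because $F_i$ is symmetric and multiplication by the imaginary unit is antisymmetric. Since $g$ is fresh, $F_ig$ is also asymptotically orthogonal to the earlier vectors. The induction continues, and the last Gaussian vector is asymptotically orthogonal to $v'$.

Finally, take $v'$ to be an independent Gaussian vector and $v=F_0v'$, and average. The normalized traces of alternating centered products tend to zero in mean, and by (8) in probability. This is asymptotic freeness. ∎

*Proof of Lemma 2:* By Lemma 1, $(M,F)$ converges in moments to free, centered, self-adjoint elements $(\mathsf m,\mathsf f)$. Haagerup and Larsen [18, Proposition 4.1] show that the product of two $*$-free centered elements has spectral radius equal to the product of their $L^2$ norms. Here this radius is $\sqrt{\theta\theta_F}<1$. Thus
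$$
C_*:=2+2\sum_{j\ge0}\|(\mathsf{mf})^j\mathsf m\|<\infty .
$$
Put $\iota'=\min\{1/2,\iota/(C_*+1)\}$, and choose $k$ with $\|(\mathsf{mf})^k\|<\iota'$. With $Y=\sum_{j<k}(MF)^jM$, iteration gives
$$
w=(MF)^kw+Y(f+e).\tag{20}
$$

All but $o(N)$ singular values of $(MF)^k$ are at most $\iota'$, and all but $o(N)$ singular values of $Y$ are at most $C_*/2$. This holds for all $N!$ permutations at once, because (8) gives concentration of normalized traces at speed $N^2$. Place the exceptional right singular vectors in $\mathcal V$.

It remains to control sparse vectors. Call $v$ with $\|v\|_N=1$ *bad* if, for some $|T|\le\sigma N$, we have $v=v_T$ and $\|(Yv)_T\|_N>\iota'$. We claim that, for suitable $m$ and $\sigma$, w.h.p. no $F$ has $m$ bad vectors whose pairwise real inner products are at most $1/m$ in modulus.

Such vectors $v_i$ would have $\sigma N$-sparse unit partners $v_i'$ with
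$$
\frac1m\sum_{i=1}^m\operatorname{Re}\langle v_i',Yv_i\rangle>\iota'.\tag{21}
$$
For fixed vectors and fixed $F$, the left side has mean $o(1)$, uniformly, by Lemma 1. The real Gram matrix of the $v_i$ has norm at most $2$. So the left side is $C_k/\sqrt m$-Lipschitz in $U$, and it exceeds $\iota'/2$ with probability at most $2e^{-c'mN}$. Here $c'>0$ does not depend on $m$ or $\sigma$.

At the accuracy needed for (21), the permuted matrices $F$ have an operator-norm net of size $e^{C'N}$. The admissible tuples of vectors have a net of size $\exp(C'm\sigma\log(\mathrm e/\sigma)N)$. The constant $C'$ also does not depend on $m$ or $\sigma$. Taking $\sigma$ small and $m$ large proves the claim.

Add to $\mathcal V$ a maximal family of such bad vectors, which has fewer than $m$ members. By maximality, every bad vector has a projection on $\mathcal V$ of norm at least $1/m$. Consequently, every $f=f_T$ with $|T|\le\sigma N$ satisfies
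$$
\|(Yf)_T\|_N\le\iota'\|f\|_N+m\|Y\|\,\|\operatorname{proj}_{\mathcal V}f\|_N .
$$
Applying the singular-value bounds to (20) gives the first inequality in (12). Restricting (20) to $T$, and using that inequality and the last display, gives the second. ∎
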